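\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lenc}{\ell_{\mathrm{enc}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{Personalized Federated Autoencoders Escape Their Population Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear autoencoder computes PCA. The hierarchical Bayes framework \texttt{ADEPT} has a personalized federated version of each, in which a Gaussian population prior ties the clients to a learned global model. We ask whether the two versions still agree, and show that they do not. Once the coupling strength exceeds the largest eigenvalue of the local covariances, the autoencoder criterion has, for generic data, no stationary point except the zero network. The constant in this threshold is sharp, and learning the population variance puts the criterion above it when local data are scarce. The infimum is then exactly the loss of a shared encoder with unregularized personal decoders. Gradient flow diverges from almost every initial point, and each client ends up reconstructing inside the span of its own samples. In the spiked covariance model with noise variance $\nu$, we also compute the large-sample risk of near-minimizers at every coupling strength. With $m$ identically distributed clients, personalized PCA can amplify the local sample size by $m$. The autoencoder amplifies it by at most $1+4\nu$, however it is tuned. A proper hyperprior on the global model restores pooling.
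\end{abstract}

\section{Introduction}

Personalized federated learning aims to give each client a model for its own distribution while letting it benefit from the samples of others. A common method is to penalize the squared distance between each client's weights and a jointly learned global model \cite{hanzely,pfedme}. Ozkara, Huang, Zhou and Diggavi \cite{adept} derive such a penalty for unsupervised tasks from a hierarchical Bayes model, and learn its strength along with the models. For dimensionality reduction they obtain two criteria: \texttt{ADEPT-PCA} for orthonormal frames and \texttt{ADEPT-AE} for autoencoders.

For one client, a linear autoencoder is PCA \cite{baldi}. This suggests a test of the construction: \emph{is linear} \texttt{ADEPT-AE} \emph{a form of personalized PCA?} In particular, one expects strong coupling to turn both criteria into PCA on the pooled data.

This holds for \texttt{ADEPT-PCA} and fails for \texttt{ADEPT-AE}. Multiplying all decoders by a small number and dividing all encoders by it preserves every reconstruction. If the encoders agree, it also sends the penalty to zero, however different the decoders are. That observation gives only an upper bound on the infimum. Our main result is that above an explicit threshold nothing else can happen: the bound is exact, no nonzero stationary point exists, and training from any initial point approaches a shared encoder with personal decoders.

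\smallskip
\noindent\textbf{Landscape and dynamics:} Theorem~\ref{thm:landscape} finds the infimum and all stationary points under strong coupling, for every dimension, rank and number of clients. Theorem~\ref{thm:flow} describes gradient flow, with the population variance either fixed or learned. Proposition~\ref{prop:sharp} shows that the threshold cannot be lowered by any constant factor.

\noindent\textbf{Sample amplification:} With few local samples, Theorem~\ref{thm:scarce} shows that training can recover asymptotically none of a subspace that pooled PCA recovers consistently. With many local samples, Theorem~\ref{thm:amp} gives the exact first-order risk of near-minimizers. Its best value bounds the benefit of collaboration by a constant independent of the number of clients.

\noindent\textbf{Deep networks and a repair:} Section~\ref{sec:deep} shows that for ReLU autoencoders with a wide first layer, the criterion has the same infimum as local training, up to an explicit constant. It also shows that a proper hyperprior on the global model restores pooling for linear autoencoders.

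\smallskip
\noindent\textbf{Related work:}
The convergence analysis of \texttt{ADEPT-AE} in \cite{adept} bounds the gradient norm under an assumption of bounded weights. It does not address which stationary points exist. The single-client landscape is known both without and with weight decay \cite{baldi,kunin}, and in both cases minimizers exist and span principal subspaces.

The closest result we know is due to Zhu, Li, Yang, Tang and Wakin \cite{zhu}; see also \cite{li}. In distributed matrix factorization they penalize disagreement in \emph{one} factor, and use scale symmetry to prove consensus at every critical point. We use their identity, which is also the source of the balance laws of \cite{du}. When both factors are penalized, it says only that the two disagreements are equal. Our new ingredient is a quartic inequality, specific to autoencoding, which forces both to vanish.

Pashakhanloo and Zavatone-Veth \cite{pash} observe that the encoder gradient of a linear autoencoder vanishes at PCA solutions while the decoder gradient does not. They show that minibatch noise turns this asymmetry into a drift of scale for a single model. A related asymmetry operates here, through the prior and with exact gradients. Saunshi et al.\ \cite{saunshi} prove that Reptile makes one layer of a linear network grow without bound on a particular family of tasks, where the growth is beneficial. Lippl and Lindsey \cite{lippl} compute the penalty induced in function space by distance to a \emph{fixed} center. That rescaling can make distances in weight space uninformative is familiar from work on sharpness \cite{dinh} and lazy training \cite{chizat}. Shared representations with personal heads are imposed by design in \cite{collins}, whereas here they emerge from a penalty that treats both layers alike.

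\section{Problem Formulation}

We use the following notation.
\begin{itemize}
\item $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ are the Frobenius norm and inner product. The operator and nuclear norms are $\|\cdot\|_{op}$ and $\|\cdot\|_*$.
\item $\avg$ denotes $\frac1m\sum_{i=1}^m$. For a family $\{A_i\}$, we put $\bar A=\avg A_i$ and $\tilde A_i=A_i-\bar A$.
\item A set $\cT\subset[0,\infty)$ has density one if $|\cT\cap[0,T]|/T\to1$.
\end{itemize}

\subsection{The linear \texttt{ADEPT-AE} criterion}

Client $i$ holds $X_i\in\R^{d\times n}$. Put
\[
S_i=\tfrac1nX_iX_i^\top,\qquad s=\max_i\|S_i\|_{op}>0,\qquad \ell_i(M)=\|(I-M)S_i^{1/2}\|^2 .
\]
Its model $\theta_i=(D_i,E_i)$ consists of a decoder $D_i\in\R^{d\times r}$ and an encoder $E_i\in\R^{r\times d}$, with $1\le r<d$. We write $M_i=D_iE_i$. The global model is $\mu=(D,E)$, and the number of weights in a model is $d_\theta=2dr$. Define
\[
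\delta_i=D_i-D,\quad \gamma_i=E_i-E,\quad V_D=\avg\|\delta_i\|^2,\quad V_E=\avg\|\gamma_i\|^2,\quad V=V_D+V_E .
\]
For a hyperparameter $\xi>0$, the criterion of \cite{adept} is
\begin{equation}\label{eq:f}
f=\avg\|X_i-M_iX_i\|^2+\frac{2\xi+V}{2\sigma^2}+d_\theta\log\sigma .
\end{equation}
Here $\sigma^2$ is the population variance. The hyperprior on $\mu$ is flat. Equivalently,
\[
f=nF_\lambda+\frac{\xi}{\sigma^2}+d_\theta\log\sigma,\qquad F_\lambda=\avg\ell_i(M_i)+\lambda V,\qquad \lambda=\frac1{2n\sigma^2}.
\]
We call $\lambda$ the \emph{coupling strength}. For fixed $\sigma$, $F_\lambda$ is the objective of \cite{hanzely,pfedme} applied to autoencoders. The function $\xi/\sigma^2+d_\theta\log\sigma$ is smallest at $\sigma_\xi^2=2\xi/d_\theta$, and we denote its minimum by $c_\xi$.

\subsection{Two benchmarks}

\paragraph{Pooled PCA:} \texttt{ADEPT-PCA} optimizes orthonormal frames $U_i$ and a global frame $U_0$. Its data term is a negative multiple of $\avg\tr(U_i^\top S_iU_i)$ plus a constant. Its analogue of $V$ vanishes only if every $U_i$ has the same span as $U_0$. The frames range over a compact set, so comparison with the best common frame shows that minimizers approach PCA of $\bar S$ as $\xi\to0$.

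\paragraph{Shared encoder:} Let
\[
\lenc=\inf\big\{\avg\ell_i(\hat D_iK):\ K\in\R^{r\times d},\ \hat D_1,\dots,\hat D_m\in\R^{d\times r}\big\}.
\]
The weights $D_i=c\hat D_i$, $D=0$, $E_i=E=K/c$ have $V\to0$ as $c\to0$. Hence, for all $\lambda$ and $\xi$,
\begin{equation}\label{eq:upper}
\inf F_\lambda\le\lenc,\qquad \inf f\le n\lenc+c_\xi .
\end{equation}
A shared encoder can be a very weak constraint. If every $X_i$ has rank at most $r$, a generic $K$ is injective on each client's data span. Then $\lenc=0$, even if these spans are unrelated.

\section{Personalized Linear Autoencoders under Strong Coupling}\label{sec:strong}

\subsection{Stationary points and the optimal value}

\begin{assumption}[Strong coupling]\label{as:strong}
One of the following holds.
\begin{itemize}
\item[(Fix)] $\sigma$ is held fixed, and $\lambda>s$.
\item[(Ada)] $\sigma$ is optimized, and $(1+4\xi/r)\max_i\|X_i\|_{op}^2<2d$.
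\end{itemize}
\end{assumption}

Condition (Ada) says that the local datasets are small compared with the dimension. It places no restriction on how similar the clients are.

\begin{assumption}[Genericity]\label{as:gen}
No subspace of dimension between $1$ and $r$ is invariant under all the $S_i$.
\end{assumption}

This holds almost surely if the data have a joint density, $m\ge2$ and $mn\ge d$. Indeed, the nonzero eigenvalues of each $S_i$ are then simple, so each corresponding eigenvector lies in a given common invariant subspace or is orthogonal to it. Such eigenvectors from different clients are almost surely not orthogonal, and together they span $\R^d$. The subspace is therefore $\{0\}$ or $\R^d$.

\begin{theorem}[Landscape]\label{thm:landscape}
Let Assumption~\ref{as:strong} hold.
\begin{enumerate}
\item[(a)] In case (Fix), $\inf F_\lambda=\lenc$. In case (Ada), $\inf f=n\lenc+c_\xi$.
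\item[(b)] If Assumption~\ref{as:gen} also holds, the only stationary point is $\theta_1=\dots=\theta_m=\mu=0$, with $\sigma=\sigma_\xi$ in case (Ada). It is a strict saddle. In particular, there is no local minimizer.
\end{enumerate}
\end{theorem}

\begin{proposition}[Sharpness]\label{prop:sharp}
For every $\vartheta<1$ there are data satisfying Assumption~\ref{as:gen} and a $\lambda>\vartheta s$ such that $\inf F_\lambda<\lenc$ and the infimum is attained.
\end{proposition}

\subsection{Training dynamics}

Let $R_i=(I-M_i)S_i$ and
\begin{equation}\label{eq:ab}
a_i=R_iE_i^\top-\lambda\delta_i,\qquad b_i=D_i^\top R_i-\lambda\gamma_i,\qquad a=\lambda\avg\delta_i,\qquad b=\lambda\avg\gamma_i .
\end{equation}
Then $\nabla_{\theta_i}F_\lambda=-\frac2m(a_i,b_i)$ and $\nabla_\mu F_\lambda=-2(a,b)$. The small-step limit of the \texttt{ADEPT-AE} algorithm is the gradient flow
\begin{equation}\label{eq:flow}
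\dot\theta_i=\eta_1(a_i,b_i),\qquad \dot\mu=\eta_2(a,b),\qquad \dot\sigma=-\eta_3\,\partial_\sigma f .
\end{equation}
The rates $\eta_1,\eta_2>0$ are arbitrary. We take $\eta_3=0$ in case (Fix) and any $\eta_3>0$ in case (Ada).

\begin{theorem}[Limit of training]\label{thm:flow}
Under Assumption~\ref{as:strong}, every trajectory of \eqref{eq:flow} exists for all $t\ge0$. There is a set of times $\cT$ of density one along which, for every $i$:
\begin{enumerate}
\item[(a)] $V\to0$, and $\sigma\to\sigma_\xi$ in case (Ada);
\item[(b)] $(M_i-\hat D_iK)X_i\to0$, where $K=E+D^\top$ and $\hat D_i=D_i(I+D_i^\top D_i)^{-1}$;
\item[(c)] $(X_i-M_iX_i)(M_iX_i)^\top\to0$.
\end{enumerate}
If Assumption~\ref{as:gen} also holds, then $\|\mu(t)\|\to\infty$ as $t\to\infty$ for Lebesgue-almost every initial point. The same is true of every trajectory on which $f$ falls below its value at the stationary point.
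\end{theorem}

\begin{remark}
By (a), the weights report a homogeneous population whatever the data are. By (b), the clients effectively use one encoder. Part (c) is the normal equation of ordinary least squares: each client regresses its data on its own codes, with no shrinkage toward the other clients.

The results also limit what a bounded-weights convergence guarantee can certify. Under both assumptions, a bounded sequence of iterates whose gradients tend to zero converges to the zero network.
\end{remark}

\subsection{Proof outline for Theorems~\ref{thm:landscape} and~\ref{thm:flow}}

Put $G_i=D_i^\top D_i$ and $G=D^\top D$, and define
\begin{align*}
g^2&=\avg(\|a_i\|^2+\|b_i\|^2)+\|a\|^2+\|b\|^2, & \rho^2&=\avg\|\theta_i\|^2+\|\mu\|^2,\\
q&=\avg\ip{a_i}{D_iG_i}+\ip{a}{DG}, & p&=\avg\ip{R_i}{M_i}, & H&=\avg\|\delta_iD_i^\top\|^2 .
\end{align*}
Thus $g$ measures the gradient and $\rho$ the size of the weights.

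\begin{lemma}[Balance and quartic inequality]\label{lem:key}
At every point,
\begin{gather}
|\lambda V_D-p|\le g\rho,\qquad |\lambda V_E-p|\le g\rho,\qquad p\le rs/4, \label{eq:balance}\\
\lambda\Big(\frac\lambda s-1\Big)V_E+\frac\lambda2H+q\le\Big(2+\frac{3\lambda}s\Big)g\rho . \label{eq:quartic}
\end{gather}
\end{lemma}

At a stationary point $g=q=0$. For $\lambda>s$, \eqref{eq:quartic} then gives $V_E=0$, and \eqref{eq:balance} gives $V_D=0$. The bound on $p$ forces a learned $\lambda$ above $s$ in case (Ada).

Along the flow the weights are unbounded, so a small gradient does not make $q$ small. However, $q$ is the time derivative of a nonnegative function, so \eqref{eq:quartic} can be averaged over time. Finally, running the flow from an arbitrary point proves the lower bound in Theorem~\ref{thm:landscape}(a). The details are in Appendix~\ref{app}.

\section{Sample Amplification}\label{sec:amp}

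We now use the probabilistic PCA model of \cite{adept}. The samples are independent, and those of client $i$ have law $\mathcal N(0,P_i+\nu I)$. Here $P_i$ is an orthogonal projector of rank $r$, and $\nu>0$ is the noise variance.

\paragraph{Few local samples:} Let $\Pi_i$ be the orthogonal projector onto the column span of $X_i$.

\begin{theorem}[Training stays in the local span]\label{thm:scarce}
Suppose that the data satisfy Assumption~\ref{as:strong}. For any trajectory of \eqref{eq:flow}, let $\hat X_i$ be a limit point of $M_i(t)X_i$ along $\cT$, and let $\hat P_i$ project onto its column span. Then $\hat P_i\preceq\Pi_i$, so $\tr(P_i\hat P_i)\le\tr(P_i\Pi_i)$. Moreover, for $n\le d-3$ and every $m$,
\[
\frac1r\,\mathbb E\tr(P_i\Pi_i)\le\frac{(1+\nu)n}{n+\nu(d-2)} .
\]
\end{theorem}

When $\hat X_i$ has rank $r$, the range of $\hat P_i$ is the limit of the decoder's column space along the same times.

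\begin{remark}
Take identical $P_i$, $\nu=1$, fixed $r$ and fixed $\xi<r/4$. Let $d\to\infty$ with $n=o(d)$, $mn/d\to\infty$ and $\log m=o(d)$. A standard Gaussian $k\times n$ matrix has operator norm at most $\sqrt k+\sqrt n+u$ with probability at least $1-2e^{-u^2/2}$ \cite{vershynin}. Hence $\max_i\|X_i\|_{op}^2\le(1+o(1))d$ with probability tending to one, and (Ada) holds. Pooled PCA is consistent because $mn/d\to\infty$. Yet each client's learned subspace has overlap tending to zero with the true one.
\end{remark}

\paragraph{Many local samples:} We take the case most favorable to collaboration, $P_i=P$ for all $i$. Let $\Sigma=P+\nu I$, and choose coordinates with $P=\operatorname{diag}(I_r,0)$. Define the excess risks
\[
\cE(M)=\|(I-M)\Sigma^{1/2}\|^2-\|(I-P)\Sigma^{1/2}\|^2,\qquad \cR=\avg\cE(M_i).
\]
Let $Z_i$ be the lower left $(d-r)\times r$ block of $S_i$, and put $z_0=\|\bar Z\|^2$ and $z_1=\avg\|\tilde Z_i\|^2$. For $\lambda\ge0$, set
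\[
\alpha=(1-\lambda/\nu)_+,\qquad \beta=\frac1{1+\nu-\nu\alpha^2},\qquad \kappa(\alpha)=\frac{1+\nu(1-\alpha)^2}{(1+\nu-\nu\alpha^2)^2},\qquad \kappa_*=\min_{[0,1]}\kappa .
\]
Because minimizers need not exist, we consider near-minimizers.

\begin{theorem}[Exact risk]\label{thm:amp}
Fix $m,d,r,\nu$ and let $n\to\infty$. Let $\sigma$ be learned with any $\xi$, or held at any value; both choices may depend on $n$ and on the data. Every estimator with $f\le\inf f+o_P(1)$ satisfies
\[
\cR=z_0+\kappa(\alpha)\,z_1+o_P(1/n),
\]
where $\alpha$ is computed from the estimator's own $\sigma$. Moreover $\kappa_*\ge1/(1+4\nu)$, and $\kappa(\alpha)=\kappa_*$ for a suitable fixed $\lambda$. Up to $o_P(1/n)$, local PCA has risk $z_0+z_1$ and pooled PCA has risk $z_0$.
\end{theorem}

\begin{remark}
The entries of the $\sqrt nZ_i$ are asymptotically independent $\mathcal N(0,\nu(1+\nu))$. The limit laws of $nz_0$ and $nz_1$ therefore have means in the ratio $1:(m-1)$. Measure sample amplification by the ratio of the mean limiting risk of local PCA to that of the method. Pooled PCA, which is the limit of \texttt{ADEPT-PCA} as $\xi\to0$, has amplification $m$. The best amplification for linear \texttt{ADEPT-AE}, over learned and fixed $\sigma$, is
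\[
\frac{m}{1+(m-1)\kappa_*}\le1+4\nu .
\]
The first-order risk is constant for $\lambda\ge\nu$, where $\kappa=1/(1+\nu)$. Since $\kappa'(0)<0$, the strongest coupling is not the best one, even for identically distributed clients.
\end{remark}

Theorem~\ref{thm:amp} follows from a deterministic expansion that is uniform in $\lambda$.

\begin{lemma}\label{lem:expand}
Suppose that $\|S_i-\Sigma\|\le\eps$ for all $i$, with $\eps>0$ small enough. For every $\lambda\ge0$,
\[
\inf F_\lambda=\avg\ell_i(P)-z_0-\beta z_1+O(\eps^3).
\]
If $F_\lambda\le\inf F_\lambda+\eta$ with $\eta\le\eps^2$, then $\cR=z_0+\kappa(\alpha)z_1+O(\eps\sqrt{\eta+\eps^3})$. All constants depend only on $m,d,r,\nu$.
\end{lemma}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:scarce}]
Theorem~\ref{thm:flow}(c) gives $\hat X_i\hat X_i^\top=X_i\hat X_i^\top$. So the column span of $\hat X_i$ lies in that of $X_i$.

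For the expectation, rotate so that $P_i=\operatorname{diag}(I_r,0)$. Let $x^\top$ be the first row of $X_i$, and let $X'$ consist of the other rows. By the Sherman--Morrison formula,
\[
(\Pi_i)_{11}=\frac w{1+w},\qquad w=x^\top(X'^\top X')^{-1}x .
\]
The vector $x\sim\mathcal N(0,(1+\nu)I_n)$ is independent of $X'$. Also $X'^\top X'$ dominates $\nu$ times a standard $n\times n$ Wishart matrix with $d-1$ degrees of freedom, whose inverse has mean $I/(d-n-2)$. Hence $\mathbb Ew\le(1+\nu)n/(\nu(d-n-2))$. Jensen's inequality gives the stated bound for $(\Pi_i)_{11}$, and the same argument applies to each of the first $r$ diagonal entries.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
\emph{Localization.} A matrix of rank at most $r$ near $P$ has the form
\[
M=\begin{pmatrix}I+A&C^\top\\ B&B(I+A)^{-1}C^\top\end{pmatrix}.
\]
With $\Delta=M-P$, direct expansion gives
\begin{equation}\label{eq:Q}
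\cE(M)=Q(A,B,C)+O(\|\Delta\|^3),\qquad Q=(1+\nu)\|A\|^2+\|B\|^2+\nu\|B-C\|^2 .
\end{equation}
It follows that $\cE(M)\ge c\|\Delta\|^2$ for all $M$ of rank at most $r$, for some $c>0$. Near $P$ this is \eqref{eq:Q}, and for large $M$ it follows from $\Sigma\succ0$. In between, it follows from compactness, because $P$ is the unique minimizer by the Eckart--Young theorem.

Writing $N_i=S_i-\Sigma$, we have the identity
\begin{equation}\label{eq:noise}
\ell_i(M)-\ell_i(P)=\cE(M)-2\ip{N_i}{(I-P)\Delta}+\ip{N_i}{\Delta^\top\Delta}.
\end{equation}
A common factorization of $P$ has $V=0$, so $\inf F_\lambda\le\avg\ell_i(P)$. Every point within $\eps^2$ of the infimum therefore has $\avg\ell_i(M_i)\le\avg\ell_i(P)+\eps^2$. By \eqref{eq:noise} and quadratic growth, $\|M_i-P\|=O(\eps)$ for all $i$. Whenever this last bound holds, the blocks $A_i,B_i,C_i$ of $M_i$ satisfy
\begin{equation}\label{eq:loss}
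\ell_i(M_i)-\ell_i(P)=Q(A_i,B_i,C_i)-2\ip{Z_i}{B_i}+O(\eps^3).
\end{equation}

\emph{A bound on the penalty that does not depend on the factorization.} Let $Y=\avg\tilde D_i\tilde E_i=\bar M-\bar D\bar E$. Since $\|\tilde D_i\tilde E_i\|_*\le\frac12(\|\tilde D_i\|^2+\|\tilde E_i\|^2)$, we have $V\ge2\|Y\|_*$. Put $\chi=\avg\ip{\tilde B_i}{\tilde C_i}=O(\eps^2)$. We claim that
\begin{equation}\label{eq:pen}
\|Y\|_*\ge\chi-O(\eps^3).
\end{equation}
This is clear if $\|Y\|_*>\eps$. Otherwise, consider the trace of the Schur complement,
\[
\phi(M)=\tr(M_{22}-M_{21}M_{11}^{-1}M_{12}).
\]
Near $P$, it vanishes on matrices of rank at most $r$, and its gradient is $I-P+O(\|M-P\|)$. The matrix $\bar M-Y=\bar D\bar E$ has rank at most $r$ and is within $O(\eps)$ of $P$. The mean value theorem gives $|\phi(\bar M)|\le(1+O(\eps))\|Y\|_*$. On the other hand,
\[
\phi(\bar M)=\avg\ip{B_i}{C_i}-\ip{\bar B}{\bar C}+O(\eps^3)=\chi+O(\eps^3).
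\]
This proves \eqref{eq:pen}.

\emph{Lower bound.} Note that $\lambda\ge\min(\lambda,\nu)=\nu(1-\alpha)$. By \eqref{eq:loss} and \eqref{eq:pen}, uniformly in $\lambda$,
\[
F_\lambda-\avg\ell_i(P)\ge J-O(\eps^3),\qquad J=\avg\big(Q(A_i,B_i,C_i)-2\ip{Z_i}{B_i}\big)+2\nu(1-\alpha)\chi .
\]
Separating means and completing squares gives
\begin{align*}
J={}&-z_0-\beta z_1+(1+\nu)\avg\|A_i\|^2+\|\bar B-\bar Z\|^2+\nu\|\bar B-\bar C\|^2\\
&+\beta^{-1}\avg\|\tilde B_i-\beta\tilde Z_i\|^2+\nu\avg\|\tilde C_i-\alpha\tilde B_i\|^2 .
\end{align*}
Thus $J$ has minimum $-z_0-\beta z_1$, attained at
\begin{equation}\label{eq:opt}
A_i=0,\qquad B_i=\bar Z+\beta\tilde Z_i,\qquad C_i=\bar Z+\alpha\beta\tilde Z_i .
\end{equation}

\emph{Upper bound.} With the blocks \eqref{eq:opt}, take $D_i=c\binom{I}{B_i}$ and $E_i=c^{-1}(I\ \ C_i^\top)$, and let $\mu$ be their mean. Then $V=(c^2+\alpha^2/c^2)\beta^2z_1$. If $\alpha>0$, the choice $c^2=\alpha$ gives $\lambda V=2\nu(1-\alpha)\chi$. If $\alpha=0$, then $\chi=0$, and $V\to0$ as $c\to0$. In both cases \eqref{eq:loss} matches the lower bound.

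\emph{Risk.} At an $\eta$-minimizer, the squares in $J$ sum to at most $\eta+O(\eps^3)$. Since $\beta^{-1}\ge1$, the blocks are within $O(\sqrt{\eta+\eps^3})$ of \eqref{eq:opt}. At \eqref{eq:opt} we have $\avg Q=z_0+\kappa(\alpha)z_1$, and \eqref{eq:Q} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:amp}]
A point within $o_P(1)$ of $\inf f$ is within $o_P(1/n)$ of $\inf F_\lambda$ at its own value of $\lambda$. Apply Lemma~\ref{lem:expand} with $\eps=n^{-1/2}+\max_i\|S_i-\Sigma\|=O_P(n^{-1/2})$. Local PCA is the case $\lambda=0$, and pooled PCA is the case of one client with covariance $\bar S$. By Cauchy--Schwarz,
\[
\big(1+\nu(1-\alpha)(1+\alpha)\big)^2\le\big(1+\nu(1-\alpha)^2\big)\big(1+\nu(1+\alpha)^2\big),
\]
so $\kappa(\alpha)\ge1/(1+4\nu)$. Finally, $\kappa(1)>\kappa(0)$, so $\kappa$ has a minimizer $\alpha_*<1$. It corresponds to $\lambda=\nu(1-\alpha_*)>0$.
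\end{proof}

\section{Deep Autoencoders and a Proper Hyperprior}\label{sec:deep}

\subsection{ReLU autoencoders}

Let $h_\theta$ be a fully connected ReLU network without biases, with $L\ge2$ weight matrices and a linear output. Define $f$ by \eqref{eq:f}, with $h_{\theta_i}(X_i)$ in place of $M_iX_i$ and with $V=\avg\|\theta_i-\mu\|^2$. Now $d_\theta$ is the number of weights of this network.

\begin{proposition}\label{prop:relu}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that each $X_i$ has linearly independent columns and that the first hidden layer has width at least $2n$. Whatever the later widths are, and for every $\xi$,
\[
\inf f=c_\xi+\avg\,\inf_\theta\|X_i-h_\theta(X_i)\|^2 .
\]
\item[(b)] For any widths, suppose that $\zeta=\frac{L}{2d_\theta}\avg\|X_i\|^2<1$. Then every local minimizer has $\sigma_\xi^2\le\sigma^2\le\sigma_\xi^2/(1-\zeta)$.
\end{enumerate}
\end{proposition}

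Part (b) says that in a large network the learned variance is essentially set by $\xi$, however heterogeneous the clients are.

\begin{proof}
(a) The lower bound is immediate. For the upper bound, take any $m$ networks. Choose $K\in\R^{n\times d}$ with every $KX_i$ invertible. Give all clients the first layer with rows $K$ and $-K$, padded with zeros. Since $(KX_i)_+-(-KX_i)_+=KX_i$, client $i$'s feature matrix has full column rank. Its second layer can therefore be chosen to reproduce its original pre-activations on $X_i$.

Now multiply layers $2,\dots,L$ by $c$ and the first layer by $c^{1-L}$, and let $\mu$ be the mean. The outputs are unchanged, and $V\to0$ as $c\to0$. Take $\sigma=\sigma_\xi$.

(b) Write $\hat X_i=h_{\theta_i}(X_i)$, and let $V_l$ be the contribution of layer $l$ to $V$. Multiplying that layer by $c>0$ in all models, including $\mu$, multiplies $\hat X_i$ by $c$ and $V_l$ by $c^2$. Differentiating at $c=1$ gives
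\[
V_l/\sigma^2=2\avg\ip{X_i-\hat X_i}{\hat X_i}\le\tfrac12\avg\|X_i\|^2 .
\]
Hence $0\le V\le\zeta d_\theta\sigma^2$. Stationarity in $\sigma$ gives $d_\theta\sigma^2=2\xi+V$, and the claim follows.
\end{proof}

\subsection{Restoring pooling}

Return to linear autoencoders. Replacing the flat hyperprior by $\mu\sim\mathcal N(0,\tau^2I)$ adds $\|\mu\|^2/(2m\tau^2)$ to $f$. Let $X=(X_1\ \cdots\ X_m)$.

\begin{proposition}\label{prop:repair}
For each $\tau\in(0,\infty)$, the modified criterion has a minimizer. As $\xi\to0$, its minimizing weights stay bounded. Every limit point has $\theta_i=\mu$ for all $i$, where $\mu$ minimizes
\[
\Phi(\mu)=\|X-DEX\|^2+\|\mu\|^2/(2\tau^2).
\]
\end{proposition}

\begin{proof}
Minimizing over $\sigma$ leaves, up to the constant $c_\xi$,
\[
n\avg\ell_i(M_i)+\frac{\|\mu\|^2}{2m\tau^2}+\frac{d_\theta}2\log\Big(1+\frac V{2\xi}\Big).
\]
This function is coercive, so it has a minimizer. Setting all $\theta_i=\mu$ shows that its minimum is at most $\frac1m\min\Phi$. At a minimizer, $\mu$ is therefore bounded, $V=O(\xi)$, and the first two terms sum to at most $\frac1m\min\Phi$. Let $\xi\to0$.
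\end{proof}

The minimizers of $\Phi$ are known \cite{kunin}. If $X$ has rank $d$, distinct singular values $\varsigma_1>\dots>\varsigma_d$ and left singular vectors $u_k$, then they satisfy
\[
DE=\sum_{k\le r}\Big(1-\frac1{2\tau^2\varsigma_k^2}\Big)_+u_ku_k^\top .
\]
In the setting of Theorem~\ref{thm:amp}, this is within $O_P(1/n)$ of pooled PCA. The amplification is again $m$.

\section{Conclusion}

The equivalence of linear autoencoders and PCA does not survive personalization by a Gaussian prior with a free center. Under strong coupling, the weights escape to infinity and the decoders are fitted locally. At every coupling strength, the large-sample benefit of collaboration is bounded independently of the number of clients.

These results concern the criterion \eqref{eq:f} and the long-time behavior of its gradient flow. They do not contradict the gains reported in \cite{adept}, whose experiments use nonlinear networks, a separate variance for each weight, gradient clipping and a finite number of epochs. We have not run experiments. It remains open how much collaboration early stopping preserves, and whether Theorem~\ref{thm:landscape}(b) has an analogue for narrow ReLU autoencoders.

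\appendix
\section{Proofs for Section~\ref{sec:strong}}\label{app}

Throughout, let
\[
W_i=D_i^\top(I-M_i)=D_i^\top-G_iE_i ,
\]
so that $W_iS_i=D_i^\top R_i=b_i+\lambda\gamma_i$.

\subsection{Proof of Lemma~\ref{lem:key}}

By \eqref{eq:ab},
\[
p=\avg\ip{R_iE_i^\top}{D_i}=\avg\ip{a_i+\lambda\delta_i}{D_i}=\lambda V_D+\avg\ip{a_i}{D_i}+\ip aD .
\]
Cauchy--Schwarz gives $|\lambda V_D-p|\le g\rho$. Starting from $p=\avg\ip{D_i^\top R_i}{E_i}$ gives the bound for $V_E$ in the same way. The matrix $Y=M_iS_i^{1/2}$ has rank at most $r$, so
\[
\ip{R_i}{M_i}=\ip{S_i^{1/2}}{Y}-\|Y\|^2\le\sqrt{rs}\,\|Y\|-\|Y\|^2\le rs/4 .
\]
This proves \eqref{eq:balance}.

For \eqref{eq:quartic}, we bound $\omega=\avg\|W_iS_i^{1/2}\|^2$ from both sides. Since $\sqrt{V_E}\le\sqrt2\rho$,
\begin{equation}\label{eq:wlow}
s\,\omega\ge\avg\|W_iS_i\|^2=\avg\|b_i+\lambda\gamma_i\|^2\ge\lambda^2V_E-3\lambda g\rho .
\end{equation}
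On the other hand,
\begin{equation}\label{eq:wsplit}
\omega=\avg\ip{D_i^\top R_i}{D_i^\top-G_iE_i}=\avg\ip{b_i+\lambda\gamma_i}{D_i^\top}-\avg\ip{a_i+\lambda\delta_i}{D_iG_i}.
\end{equation}
The first average on the right equals
\[
\avg\ip{b_i}{D_i^\top}+\ip b{D^\top}+\lambda\avg\ip{\gamma_i}{\delta_i^\top}\le g\rho+\tfrac\lambda2V\le2g\rho+\lambda V_E ,
\]
where the last step uses \eqref{eq:balance}. The second average equals $q+\lambda\avg\ip{\delta_i}{D_iG_i-DG}$. We have
\[
D_iG_i-DG=\tfrac12\delta_i(G_i+G)+\tfrac12(D_i+D)(G_i-G),
\]
and the symmetric part of $\delta_i^\top(D_i+D)$ is $G_i-G$. Therefore
\[
\ip{\delta_i}{D_iG_i-DG}=\tfrac12\|\delta_iD_i^\top\|^2+\tfrac12\|\delta_iD^\top\|^2+\tfrac12\|G_i-G\|^2\ge\tfrac12\|\delta_iD_i^\top\|^2 .
\]
So \eqref{eq:wsplit} gives $\omega+\frac\lambda2H+q\le2g\rho+\lambda V_E$. Combining this with \eqref{eq:wlow} proves \eqref{eq:quartic}. \qed

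\subsection{Proof of Theorem~\ref{thm:landscape}(b)}

In case (Fix), put $\lambda_*=\lambda$. In case (Ada), put
\[
\lambda_*=\frac{r(2d-ns)}{4n\xi}.
\]
Since $ns=\max_i\|X_i\|_{op}^2$, Assumption~\ref{as:strong} says exactly that $\lambda_*>s$.

Differentiating \eqref{eq:f} gives $\frac\sigma2\partial_\sigma f=dr-n\lambda(2\xi+V)$. By \eqref{eq:balance}, $\lambda V\le rs/2+2g\rho$. In case (Ada), every point therefore satisfies
\begin{equation}\label{eq:lam}
2n\xi(\lambda_*-\lambda)\le2ng\rho+\tfrac\sigma2|\partial_\sigma f| .
\end{equation}

At a stationary point $g=q=0$, and $\lambda\ge\lambda_*>s$ in both cases. Lemma~\ref{lem:key} gives $V_E=V_D=0$. All clients thus have the model $(D,E)$, and $M=DE$ satisfies
\[
D^\top(I-M)S_i=0,\qquad (I-M)S_iE^\top=0\qquad\text{for all }i .
\]
Assumption~\ref{as:gen} implies $\bar S\succ0$, since a common null vector would span an invariant line. Hence $D^\top(I-M)=0$. The range of $M$ lies in that of $D$, so $M$ is the orthogonal projector onto the range of $D$. The second equation gives $(I-M)S_iM=0$, so this range is invariant under every $S_i$. It follows that $D=0$. Then $\bar SE^\top=0$, so $E=0$. In case (Ada), $V=0$ also gives $\sigma=\sigma_\xi$.

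This point is indeed stationary. Along $D_i=D=cU$ and $E_i=E=cU^\top$ with $U\ne0$, we have $F_\lambda=\tr\bar S-2c^2\tr(U^\top\bar SU)+O(c^4)$. It is therefore a strict saddle. \qed

\subsection{Proof of Theorem~\ref{thm:flow}}

\paragraph{A priori bounds.} Along the flow,
\[
\dot f\le-2n\min(\eta_1,\eta_2)\,g^2-\eta_3(\partial_\sigma f)^2,\qquad f\ge c_\xi .
\]
Thus $\sigma$ and $\lambda$ stay in compact subintervals of $(0,\infty)$, and $V$ and the $\ell_i(M_i)$ stay bounded. Also $g$ is square integrable, as is $\partial_\sigma f$ in case (Ada). For $t\ge t_0$,
\[
\rho(t)\le\rho(t_0)+\max(\eta_1,\eta_2)\sqrt t\,\Big(\int_{t_0}^tg^2\Big)^{1/2}.
\]
This gives global existence and $\rho(t)=o(\sqrt t)$.

Call a function $u$ \emph{null} if $\frac1T\int_0^T|u|\to0$. The functions $g^2$ and $g^2\rho^2$ are null. By Cauchy--Schwarz, so are $g\rho$ and, in case (Ada), $\partial_\sigma f$. By \eqref{eq:lam}, $(\lambda_*-\lambda)_+$ is null.

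\paragraph{Averaging the quartic inequality.} By \eqref{eq:flow}, $q=\dot\Psi$, where
\[
\Psi=\frac1{4\eta_1}\avg\|G_i\|^2+\frac1{4\eta_2}\|G\|^2\ge0 .
\]
Recall that $\lambda_*>s$, that $\lambda$ is bounded above and away from zero, and that $V_E$ is bounded. So \eqref{eq:quartic} gives constants $c_1,c_2>0$ such that
\[
c_1(V_E+H)+\dot\Psi\le c_2\big(g\rho+(\lambda_*-\lambda)_+\big).
\]
Integrate over $[0,T]$ and use $\Psi(T)\ge0$. This shows that $V_E$ and $H$ are null. By \eqref{eq:balance}, so is $V_D$. Moreover,
\[
\avg\|W_iS_i\|^2\le2g^2+2\lambda^2V_E,\qquad
\avg\|R_iM_i^\top\|^2=\avg\|(a_i+\lambda\delta_i)D_i^\top\|^2\le2mg^2\rho^2+2\lambda^2H .
\]
Both left sides are therefore null.

A nonnegative null function tends to zero along a set of density one, by the Koopman--von Neumann lemma. Apply this to the sum of $V$, these two averages and, in case (Ada), $|\partial_\sigma f|$. Call the resulting set $\cT$. Part (a) follows, and so does (c), since $(X_i-M_iX_i)(M_iX_i)^\top=nR_iM_i^\top$.

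\paragraph{The shared encoder.} The definition of $W_i$ gives
\[
(I+G_i)E_i=E_i+D_i^\top-W_i=K+\gamma_i+\delta_i^\top-W_i .
\]
Multiplying on the left by $\hat D_i=D_i(I+G_i)^{-1}$ yields
\[
M_i-\hat D_iK=\hat D_i(\gamma_i+\delta_i^\top-W_i).
\]
The singular values of $\hat D_i$ have the form $x/(1+x^2)$, so $\|\hat D_i\|_{op}\le\frac12$. The matrices $X_i$ and $S_i$ are fixed and have the same column span, so $W_iS_i\to0$ implies $W_iX_i\to0$. This proves (b).

\paragraph{Divergence.} Suppose that Assumption~\ref{as:gen} holds and that $\|\mu(t)\|\not\to\infty$. Since $V$ and $\lambda^{\pm1}$ are bounded, the trajectory has a limit point. The function $f$ is constant on the forward orbit of any limit point, so every limit point is stationary. By Theorem~\ref{thm:landscape}(b), it is the zero network.

The whole trajectory then converges to this point. Otherwise it would cross a small sphere around the point at arbitrarily large times, and so have a second limit point. Convergence is impossible once $f$ has fallen below its value there.

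Finally, \eqref{eq:flow} is a gradient flow for a constant metric, so its linearization at a strict saddle has a positive eigenvalue. By the center-stable manifold theorem, the initial points attracted to such an equilibrium form a set of measure zero; see \cite{lee} for this argument, applied here to the time-one map. \qed

\subsection{Proof of Theorem~\ref{thm:landscape}(a)}

The upper bounds are \eqref{eq:upper}. For the lower bounds, run \eqref{eq:flow} from an arbitrary point. By Theorem~\ref{thm:flow}(b) and the boundedness of the losses, along $\cT$ we have
\[
\avg\ell_i(M_i)=\avg\ell_i(\hat D_iK)+o(1)\ge\lenc-o(1).
\]
The criterion is nonincreasing along the flow. The initial point therefore has $F_\lambda\ge\lenc$ in case (Fix), and $f\ge n\lenc+c_\xi$ in case (Ada). \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Take $d=m=2$, $r=1$ and
\[
S_1=\begin{pmatrix}1+\nu&\eps\\ \eps&\nu\end{pmatrix},\qquad S_2=\begin{pmatrix}1+\nu&-\eps\\ -\eps&\nu\end{pmatrix}.
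\]
For $\eps\neq0$ these have no common eigenvector. Choose $\nu$ large and $\lambda\in(0,\nu)$ with $\lambda>\vartheta(1+\nu)$. For small $\eps>0$, both matrices are positive definite and $\lambda>\vartheta s$. Here $z_0=0$ and $z_1=\eps^2$, and $\beta>1/(1+\nu)$ because $\alpha>0$. Lemma~\ref{lem:expand} and \eqref{eq:upper} give, for small $\eps$,
\[
\inf F_\lambda<\inf F_\nu\le\lenc .
\]

Along a minimizing sequence for $F_\lambda$, the quantities $V$, $M_1$ and $M_2$ are bounded. Pass to a subsequence on which $M_1$ and $M_2$ converge.

Suppose that $\|E\|\to\infty$ along a further subsequence. Then the unit vectors $E_i/\|E_i\|$ have a common limit point, so the limiting maps have a shared encoder. Their average loss is at least $\lenc$, a contradiction.

Suppose instead that $\|D\|\to\infty$ along a further subsequence. Then the limiting maps have the form $uw_i^\top$ with a common unit vector $u$. Since $\ell_i(uw_i^\top)\ge\ell_i(uu^\top)$, their average loss is again at least $\lenc$.

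The sequence is therefore bounded, and the infimum is attained. \qed

\end{document}
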